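\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exap}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Least squares is asymptotically linear off a set of codimension one, with applications in nonlinear cointegrating regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit theory for nonlinear least squares with integrated regressors has been built one class of regression functions at a time, because parameters with different convergence rates obstruct the usual linearization. This paper proves a linearization theorem that needs no homogeneity and no relation between the rates. Consider any smooth regression with $q$ parameters and a design of polynomial growth. At every polynomially identified parameter value outside a set of Hausdorff dimension at most $q-1$, the fitted values, likelihood ratio statistics and $t$-ratios agree asymptotically with those of the linearized model. The bound $q-1$ is attained, and the customary joint expansion of the estimator can fail at every parameter value. For regressions on a short or long memory integrated process and its lagged differences, the theorem yields the rate and limit law of each coefficient for a general class of closed-form regression functions.
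\end{abstract}

\section{Introduction}

Let $\{f_t\}_{t\ge1}$ be random smooth functions on a neighbourhood of a compact set $\Theta\subset\R^q$, let $\{u_t\}_{t\ge1}$ be errors, and suppose that
\begin{equation}\label{model}
y_t=f_t(\theta_0)+u_t,\qquad t=1,\dots,n .
\end{equation}
Write $F_n(\theta)=(f_1(\theta),\dots,f_n(\theta))'$, and let $\dot F_n(\theta)$ be its $n\times q$ Jacobian. The least squares estimator $\hat\theta_n$ minimizes $Q_n(\theta)=\sum_{t\le n}[y_t-f_t(\theta)]^2$ over $\Theta$. We ask when this fit behaves like the linear regression of $u=(u_1,\dots,u_n)'$ on $\dot F_n(\theta_0)$. The motivating case is the model of Wang (2026),
\begin{equation}\label{lags}
f_t(\theta)=f(x_t,\Delta x_t,\dots,\Delta x_{t-d},\theta),
\end{equation}
where $x_t$ is an integrated process.

The standard approach finds matrices $D_n$ that stabilize $\dot F_n'\dot F_n$, shows that the normalized Hessian or gradient varies little near $\theta_0$, and concludes that $D_n(\hat\theta_n-\theta_0)$ is asymptotically linear in $u$. See Wu (1981), Lai (1994), Wooldridge (1994) and Jacob (2010). For integrated regressors, Park and Phillips (2001) carried this out for integrable and for asymptotically homogeneous functions. Chang, Park and Phillips (2001), Chan and Wang (2015), Li, Tj{\o}stheim and Gao (2016) and Wang (2021) extended the theory for these classes, and Hu, Phillips and Wang (2021) treated power functions. Wang (2026) admitted lagged differences in the homogeneous class and found a limit made of a stochastic integral and a mixed normal term.

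Once levels and differences enter together, however, the rates separate. Already for $\theta_1x_t+\theta_2\Delta x_t$ the homogeneous limit of $f$ does not involve $\theta_2$, so the identification condition of Wang (2026) fails. When such parameters interact nonlinearly, the square of a slow estimation error can outweigh a fast one. This difficulty is well known (Saikkonen, 1995; Moon and Schorfheide, 2002; Radchenko, 2008). It is usually met by restricting the model, or by rescaling the regressor with the sample size (Saikkonen and Choi, 2004). It cannot be removed by sharper estimates: in Example \ref{ex1} below, $D_n(\hat\theta_n-\theta_0)$ diverges at every $\theta_0$.

The aim of this paper is to show that linearization nevertheless holds in great generality for the quantities used in inference. Theorem \ref{main} proves it for fitted values, likelihood ratio statistics and $t$-ratios, outside a set of parameter values of dimension at most $q-1$. The design may contain any number of regressors, lags and trends, and it need not converge after any normalization. Example \ref{ex2} shows that the exceptional set can contain a hyperplane.

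The proof is geometric. Locally, the surface $F_n(\Theta)$ is close to a linear image of one fixed algebraic surface. The linear map may be very ill conditioned, but a theorem of Kurdyka cuts every such image into a controlled number of nearly flat pieces. Linearization can fail only near the cuts. The distinction between curvature of the surface and curvature of its parametrization is that of Bates and Watts (1980); see also Andrews and Mikusheva (2016). Drton (2009) used semialgebraic geometry for likelihood ratios with a single rate, and regularity at almost every parameter value goes back to Le Cam (1970).

Section 2 states the main theorem. Section 3 applies it to (\ref{lags}) and derives limit laws, including one that remains valid on the exceptional set. Section 4 contains the proofs. We write $|\cdot|$ and $\|\cdot\|$ for Euclidean and operator norms, and $C$ for constants whose value may vary. ``With high probability'' means with probability tending to one.

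\section{Main results}

Throughout, the sequence $\{(f_t,u_t)\}$ does not depend on the value of $\theta_0$. Thus the regressors may be correlated with past errors, but lags of $y_t$ are excluded. We assume $\E u_t^2<\infty$ for each $t$.

\begin{assump}\label{a1}
Each $f_t$ is infinitely differentiable on an open set $\mathcal O\supset\Theta$. There is $A\ge0$ such that, for every multi-index $\alpha$,
$\max_{t\le n}\sup_{\theta\in\mathcal O}|\partial^\alpha f_t(\theta)|=O_P(n^A)$.
\end{assump}

\begin{assump}\label{a2}
For random variables $\sigma_n$ with $\sigma_n=O_P(n^\ep)$ for all $\ep>0$, one of the following holds.
\begin{itemize}
\item[(a)] $\{u_t,\mathcal F_t\}$ is a martingale difference sequence, $f_t$ is $\mathcal F_{t-1}$-measurable, and $\E(u_t^2\mid\mathcal F_{t-1})\le\sigma_n^2$ for $t\le n$.
\item[(b)] $\E(uu'\mid f_1,f_2,\dots)\le\sigma_n^2I_n$.
\end{itemize}
\end{assump}

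Call an interior point $\theta_0$ of $\Theta$ \emph{identified} if, for some $\delta>0$, with high probability
\begin{equation}\label{ident}
\|F_n(\theta)-F_n(\theta_0)\|\ge n^\delta|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta .
\end{equation}
For $S\subset\{1,\dots,q\}$, let $\hat\theta_n^S$ minimize $Q_n$ over $\Theta$ subject to $\theta_i=\theta_{0i}$ for $i\notin S$. Let $\Pi_n^S$ be the orthogonal projection on the columns of $\dot F_n(\theta_0)$ indexed by $S$. We omit $S$ when it is the full set. Put
\[
J_n(\theta)=\dot F_n(\theta)'\dot F_n(\theta),\qquad s_{ni}^2(\theta)=[J_n(\theta)^{-1}]_{ii},\qquad
\tilde\theta_n=\theta_0+J_n(\theta_0)^{-1}\dot F_n(\theta_0)'u .
\]
Thus $\tilde\theta_n$ is the least squares estimator in the linearized model.

\begin{thm}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, there is a nonrandom Borel set $\mathcal E\subset\Theta$ of Hausdorff dimension at most $q-1$ with the following property. For every identified $\theta_0\notin\mathcal E$ there is $\gamma>0$ such that, for all $S$ and $i$,
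\begin{gather}
\|F_n(\hat\theta_n^S)-F_n(\theta_0)-\Pi_n^Su\|=O_P(n^{-\gamma}),\label{r1}\\
Q_n(\theta_0)-Q_n(\hat\theta_n^S)=u'\Pi_n^Su+O_P(n^{-\gamma}),\label{r2}\\
\frac{\hat\theta_{ni}-\theta_{0i}}{s_{ni}(\hat\theta_n)}=\frac{\tilde\theta_{ni}-\theta_{0i}}{s_{ni}(\theta_0)}+O_P(n^{-\gamma}),\qquad
\frac{s_{ni}(\hat\theta_n)}{s_{ni}(\theta_0)}=1+O_P(n^{-\gamma}).\label{r3}
\end{gather}
\end{thm}

\begin{rem}
No relation between $A$ and $\delta$ is required, and the eigenvectors of $J_n$ may move with $n$ and $\theta$. The set $\mathcal E$ depends only on the law of the design. Since $A$ may not depend on $\alpha$, Assumption \ref{a1} admits unknown powers and logistic transitions in an integrated regressor, but not unknown frequencies or jump locations.
\end{rem}

Conditioning on the design and applying the Lindeberg theorem to the linear terms gives a version of Wilks' theorem.

\begin{cor}\label{wilks}
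In Theorem \ref{main}, let the $u_t$ be iid with mean zero and variance one, and independent of $\{f_t\}$. Suppose that they are normal, or that the largest diagonal entry of $\Pi_n$ is $o_P(1)$. Then, for identified $\theta_0\notin\mathcal E$,
\begin{equation}\label{piv}
Q_n(\hat\theta_n^S)-Q_n(\hat\theta_n)\to_D\chi^2_{q-|S|},\qquad
(\hat\theta_{ni}-\theta_{0i})/s_{ni}(\hat\theta_n)\to_DN(0,1).
\end{equation}
\end{cor}

Two examples show the limits of what can be true. In both, $x_t$ is a Gaussian random walk and the $u_t$ are iid $N(0,1)$, independent of it. The vectors $(x_t^2)_{t\le n}$ and $(\Delta x_{t-j})_{t\le n}$ have norms of exact orders $n^{3/2}$ and $n^{1/2}$, and they are asymptotically orthogonal. Hence every interior point is identified.

\begin{exap}[The joint expansion can fail everywhere]\label{ex1}
Let $f_t(\theta)=(\theta_1+\theta_2^2)x_t^2+\theta_2\Delta x_t$. This model is linear in $(\theta_1+\theta_2^2,\theta_2)$. So $\sqrt n(\hat\theta_{n2}-\theta_{02})\to_DN(0,1)$ and, with high probability,
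\[
\dot F_n(\theta_0)(\hat\theta_n-\theta_0)=\Pi_nu-(\hat\theta_{n2}-\theta_{02})^2(x_t^2)_{t\le n}.
\]
The last term has norm of order $n^{1/2}$. Thus $|J_n(\theta_0)^{1/2}(\hat\theta_n-\theta_0)|\to_P\infty$ at every interior $\theta_0$, and the joint Wald statistic cannot be added to Theorem \ref{main}.
\end{exap}

\begin{exap}[The dimension $q-1$ is attained]\label{ex2}
Let $f_t(\theta)=\theta_1^2x_t^2+\sum_{i=1}^q\theta_i\Delta x_{t-i+1}$, and take any interior $\theta_0$ with $\theta_{01}=0$. The surface lies in a space of dimension $q+1$, so $\|F_n(\hat\theta_n)-F_n(\theta_0)\|=O_P(1)$. It follows that $\hat\theta_{n1}=O_P(n^{-3/4})$. But (\ref{r3}) would give $\sqrt n\,\hat\theta_{n1}\to_DN(0,1)$. All these points therefore belong to $\mathcal E$, although the Jacobian has full rank there.
\end{exap}

\section{A regression application}

We now specialize to (\ref{lags}). Write $w_t=(\Delta x_t,\dots,\Delta x_{t-d})'$ and $z_t=(x_t,w_t)$, so that $f_t(\theta)=f(z_t,\theta)$.

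\subsection{Assumptions on $x_t$ and $u_t$}

Let $(\nu_{t+1},\ep_t)$, $t\in\mathbb Z$, be iid with zero means, unit variances and correlation $\rho$. Let $\mathcal F_t$ be generated by these pairs up to index $t$.

\begin{assump}\label{a3}
$x_t=\sum_{s=-d}^t\xi_s$, where $\xi_s=\sum_{j\ge0}\phi_j\nu_{s-j}$, $\phi_0\ne0$, and either
\begin{itemize}
\item[{\bf LM.}] $\phi_j\sim j^{H-3/2}l(j)$, with $1/2<H<1$ and $l>0$ slowly varying; or
\item[{\bf SM.}] $\sum|\phi_j|<\infty$ and $\sum\phi_j>0$, in which case we put $H=1/2$.
\end{itemize}
Moreover, $\nu_0$ has an integrable characteristic function and an everywhere positive density, and $\E|\nu_0|^b<\infty$ for some $b\ge2$.
\end{assump}

Let $d_n>0$ be any sequence with $d_n^2\sim\E x_n^2$. It is regularly varying with index $H$. Let $U_n(\tau)$, $\tau\in\R$, be the two-sided partial sum process of $n^{-1/2}\nu_{t+1}$, with $U_n(0)=0$. The invariance principle for linear processes (see Wang, 2015, and Section 3.1 of Wang, 2026) states that
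\begin{equation}\label{fclt}
(U_n,\ x_{[n\cdot]}/d_n)\Rightarrow(U,X).
\end{equation}
Here $U$ is a two-sided Brownian motion. Under SM, $X=U$. Under LM, $X$ is the fractional Brownian motion
$X_\tau=c_H\int_{-\infty}^\tau[(\tau-s)^{H-1/2}-(-s)_+^{H-1/2}]dU_s$.
The process $X$ has a jointly continuous local time $L(\tau,x)$, and $L(1,0)>0$ almost surely.

The errors in Theorem \ref{t31} are arbitrary subject to Assumption \ref{a2}. For the limit laws we take $u_t=\ep_t$.

\subsection{Asymptotics of $\hat\theta_n$}

Let $\dot f$ be the gradient of $f$ in $\theta$.

\begin{assump}\label{a4}
(i) $f(z,\theta)$ is measurable in $z$ and infinitely differentiable in $\theta\in\mathcal O$. For some $A\ge0$ and all $\alpha$, $|\partial_\theta^\alpha f(z,\theta)|\le C_\alpha(1+|z|)^A$.

(ii) $\theta_0$ is interior to $\Theta$. Modulo Lebesgue null sets, $f(\cdot,\theta)\ne f(\cdot,\theta_0)$ for $\theta\in\Theta\setminus\{\theta_0\}$, and the components of $\dot f(\cdot,\theta_0)$ are linearly independent.
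\end{assump}

These are conditions of the kind used for iid data. They concern $f$ itself, and no limit function is involved.

\begin{thm}\label{t31}
Under Assumptions \ref{a2}, \ref{a3} and \ref{a4}, Assumption \ref{a1} holds and (\ref{ident}) holds for every $\delta<(1-H)/2$. Hence $\hat\theta_n\to_P\theta_0$, and (\ref{r1})--(\ref{r3}) hold unless $\theta_0\in\mathcal E$.
\end{thm}

To describe the limits of the linear terms, let $g:\R^{d+2}\to\R^k$ be measurable and set
\[
V(R)=\int_{-R}^R\E\,[g(x,w_0)g(x,w_0)']\,dx .
\]
Call $g$ \emph{moderate} if there are $C,R_0$ such that $V(R)$ is finite and positive definite for $R\ge R_0$, and every $v\in\R^k$ admits a measurable $\bar g_v$ with
\begin{equation}\label{mod}
|v'g(x,w)|^2\le\bar g_v(x)(1+|w|)^b,\qquad
\sup_{|x|\le2R}\bar g_v(x)+\int_{-2R}^{2R}\bar g_v\le C\,v'V(R)v\quad(R\ge R_0).
\end{equation}
This implies $V(2R)\le CV(R)$. Define
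\begin{gather*}
g_R(x,w)=R^{1/2}V(R)^{-1/2}g(Rx,w),\qquad D_n=(n/d_n)^{1/2}V(d_n)^{1/2},\\
\mu_R(dx)=\E\,[g_R(x,w_0)g_R(x,w_0)']\,dx,\qquad h_R(x)=\E\,g_R(x,w_0).
\end{gather*}
The measures $\mu_R$ are locally bounded uniformly in $R\ge R_0$, and $h_Rh_R'\,dx\le\mu_R$. So every subsequence of $\{n\}$ has a further subsequence along which
\begin{equation}\label{sub}
\mu_{d_n}\to\mu\ \text{vaguely},\qquad h_{d_n}\to h\ \text{weakly in }L^2_{\rm loc},\qquad D_n^{-1}e_i/r_{ni}\to a_i\quad(i\le k).
\end{equation}
Here $e_i$ is the $i$th coordinate vector and $r_{ni}=|D_n^{-1}e_i|$. With $\mathcal N$ a standard normal vector independent of $U$, put
\begin{equation}\label{MZ}
M=\int L(1,x)\,\mu(dx),\qquad
Z=\rho\int_0^1h(X_\tau)\,dU_\tau+\Big(M-\rho^2\int_0^1(hh')(X_\tau)\,d\tau\Big)^{1/2}\mathcal N .
\end{equation}

\begin{thm}\label{t32}
Let Assumptions \ref{a3} and \ref{a4} hold with $u_t=\ep_t$ and $\theta_0\notin\mathcal E$. Let $g=\dot f(\cdot,\theta_0)$ be moderate. Along any subsequence satisfying (\ref{sub}), $M$ is almost surely positive definite and, jointly,
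\[
Q_n(\theta_0)-Q_n(\hat\theta_n)\to_DZ'M^{-1}Z,\qquad
\frac{\hat\theta_{ni}-\theta_{0i}}{r_{ni}}\to_Da_i'M^{-1}Z,\qquad
\frac{s_{ni}^2(\hat\theta_n)}{r_{ni}^2}\to_Da_i'M^{-1}a_i .
\]
If $\rho=0$, then (\ref{piv}) holds along the whole sequence.
\end{thm}

For many functions given by a formula, neither moderation nor (\ref{sub}) has to be checked. We say that a function has \emph{closed form} if it is a finite sum of measurable terms $\beta(x)c(w)$, where $c(w)^2\le C(1+|w|)^b$, $|\beta(x)|\le C(1+|x|)^C$, and for large $|x|$ the function $\beta$ is definable in the Pfaffian closure of the real field. This last condition admits every expression built from constants and $x$ by algebraic operations, $\exp$, $\log$ and antiderivatives.

\begin{thm}\label{t33}
Let Assumptions \ref{a3} and \ref{a4} hold with $u_t=\ep_t$.

(i) Suppose that the components of $g$ have closed form and are linearly independent modulo null sets. Then, after a change on a null set, $g$ is moderate and (\ref{sub}) holds along the whole sequence.

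(ii) Suppose that every $\partial_\theta^\alpha f(\cdot,\theta_0)$ has closed form and that we may take $d_n=cn^H$. Then, whether or not $\theta_0\in\mathcal E$,
\[
Q_n(\theta_0)-Q_n(\hat\theta_n)\to_D\max_{s\in\mathcal S}\,(2s'Z-s'Ms).
\]
Here $\mathcal S$ is a nonrandom closed set, and $(M,Z)$ is given by (\ref{MZ}) with $g$ a basis for the span of the derivatives of orders $1,\dots,K$, for some finite $K$.
\end{thm}

\begin{rem}
With $\Lambda$ the logistic function and $\theta_2,\theta_4>0$ on $\Theta$, the model
\[
y_t=\theta_1|x_t|^{\theta_2}+\theta_3x_t\,\Lambda\big(\theta_4(x_t-\theta_5)\big)+\theta_6\Delta x_t+u_t
\]
satisfies Assumption \ref{a4}(i), and all its derivatives have closed form. Its scores include homogeneous, asymptotically collinear, integrable and stationary terms. The results apply wherever Assumption \ref{a4}(ii) holds. Off $\mathcal E$, the estimation error of the $i$th coefficient has order $r_{ni}=\{d_n[V(d_n)^{-1}]_{ii}/n\}^{1/2}$. Theorem \ref{t33}(ii) is an analogue of the theorem of Chernoff (1954).
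\end{rem}

\begin{rem}
Integrable scores give $\mu=I\delta_0$ and $h=0$, and hence the local time limit of Park and Phillips (2001). Homogeneous scores give an absolutely continuous $\mu$, and $Z$ then has the form found by Wang (2026). In that case $M$ integrates the expectation over the lags of the outer product of the limiting score. Theorem 3.1 of that paper displays the outer product of the expectations instead. The model $\theta x_t(1+\Delta x_t)$, whose normalized information tends to $(1+\E\xi_0^2)\int_0^1X_\tau^2d\tau$, shows that the former is needed.
\end{rem}

\section{Proofs}

Subsections \ref{s41} and \ref{s42} derive the theorems from four lemmas. The lemmas are proved in Subsections \ref{s43}--\ref{s46}.

\subsection{Proof of Theorem \ref{main}}\label{s41}

Let $G$ be a smooth immersion into a Euclidean space. We call $G$ \emph{$(\eta,r)$-flat at $\theta_0$} if, for all $\theta,\theta^*$ in the open ball of radius $r$ about $\theta_0$,
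\[
\operatorname{dist}\big(e,\ \operatorname{range}\dot G(\theta^*)\big)\le\eta\|e\|
\]
whenever $e$ is the chord $G(\theta)-G(\theta_0)$ or a tangent vector $\dot G(\theta)v$. Let $\mathcal W_n$ be the set of diagonal $q\times q$ matrices whose diagonal entries are powers of $2$ in $[1,n^{A+2}]$. For $W\in\mathcal W_n$, put $F_n^W(\theta)=(F_n(\theta),W\theta)\in\R^{n+q}$.

\begin{lem}\label{flat}
Under Assumption \ref{a1}, there is a Borel set $\mathcal E$ of Hausdorff dimension at most $q-1$ with the following property. For every $\theta_0\in\Theta\setminus\mathcal E$ and $\delta>0$ there is $\gamma_0\in(0,1)$ such that, with high probability, all the maps $F_n^W$, $W\in\mathcal W_n$, are $(n^{-\gamma_0},n^{-\delta})$-flat at $\theta_0$.
\end{lem}

\begin{lem}\label{noise}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\kappa>0$. With high probability, for all $\theta\in\Theta$, $\lambda\in\R$ and $v,v^*\in\R^q$, the vector
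$e=\lambda[F_n(\theta)-F_n(\theta_0)]+\dot F_n(\theta_0)v+\dot F_n(\theta)v^*$
satisfies
\[
|u'e|\le n^\kappa\big\{\|e\|+(|\lambda|+|v|+|v^*|)/n\big\}.
\]
\end{lem}

Let $\theta_0$ satisfy (\ref{ident}), and take $0<\kappa<\delta/4$. We drop the subscript $n$, and all inequalities below hold with high probability. Fix $S$, let $\R^S$ be the space of vectors supported on $S$, and write
\[
\hat e=F(\hat\theta^S)-F(\theta_0),\qquad \Pi=\Pi^S,\qquad \dot F_0=\dot F(\theta_0),\qquad \dot F_1=\dot F(\hat\theta^S).
\]
By (\ref{ident}), $\|\dot F_0v\|\ge n^\delta|v|$ for all $v$. By Assumption \ref{a1}, $\sup_\theta\|\dot F(\theta)\|\le n^{A+1}$. Since $\|\hat e\|^2\le2u'\hat e$ and $\|\Pi u\|^2=u'\Pi u$, Lemma \ref{noise} and (\ref{ident}) give
\begin{equation}\label{cons}
\|\hat e\|\le3n^\kappa,\qquad\|\Pi u\|\le2n^\kappa,\qquad|\hat\theta^S-\theta_0|<n^{-\delta/2}.
\end{equation}
These bounds hold at every identified point. Now let $\theta_0\notin\mathcal E$, and apply Lemma \ref{flat} with $\delta/2$. Put $\eta=n^{-\gamma_0}$, and require also $\kappa<\gamma_0/4$.

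\medskip\noindent\emph{Fitted values.}
Choose $W\in\mathcal W_n$ with $W_{ii}=1$ for $i\in S$ and $W_{ii}\ge n^{A+1}$ otherwise. Let either $e=\hat e$ and $v=\hat\theta^S-\theta_0$, or $e=\dot F_0v$ with $v\in\R^S$. In both cases $|Wv|=|v|\le\|e\|$. For $j=0$ or $1$, flatness provides $v^*$ such that $\|e-\dot F_jv^*\|$ and $|W(v-v^*)|$ are at most $\sqrt2\,\eta\|e\|$. Setting the coordinates of $v^*$ outside $S$ to zero changes $\dot F_jv^*$ by at most $|W(v-v^*)|$. Hence there is $v^*\in\R^S$ with
\begin{equation}\label{slice}
\|e-\dot F_jv^*\|\le3\eta\|e\|,\qquad|v^*|\le2\|e\|.
\end{equation}
With $e=\hat e$ and $j=0$, this gives $\|(I-\Pi)\hat e\|\le9n^\kappa\eta$.

Next take $e=\Pi(u-\hat e)$ and $j=1$. By (\ref{cons}), $\hat\theta^S$ is interior, so the normal equations give $(u-\hat e)'\dot F_1v^*=0$. By Lemma \ref{noise}, (\ref{cons}) and (\ref{slice}),
\[
\|e\|^2=(u-\hat e)'e=(u-\hat e)'(e-\dot F_1v^*)\le Cn^\kappa\eta\|e\| .
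\]
Thus $\varrho=\hat e-\Pi u=(I-\Pi)\hat e-e$ satisfies $\|\varrho\|\le Cn^\kappa\eta$. Moreover,
\[
Q(\theta_0)-Q(\hat\theta^S)=2u'\hat e-\|\hat e\|^2=u'\Pi u+2u'\varrho-2\varrho'\Pi u-\|\varrho\|^2 .
\]
Lemma \ref{noise} applies to $\varrho$, so the last three terms are $O(n^{2\kappa}\eta)$. This proves (\ref{r1}) and (\ref{r2}) with $\gamma=\gamma_0/2$.

\medskip\noindent\emph{The $t$-ratios.}
Let $S$ be the full set, and put $s=s_i(\theta_0)$. We have $s_i(\theta)=\sup_v|v_i|/\|\dot F(\theta)v\|$, so $1\le1/s\le n^{A+1}$. Choose $W\in\mathcal W_n$ with $1/s\le W_{ii}\le2/s$ and the other diagonal entries equal to $1$. Then $|Wv|\le3\|\dot F_0v\|$ for all $v$.

Let either $e=\hat e$ and $v=\hat\theta-\theta_0$, or $e=\dot F_1v$ with $v$ arbitrary. Write $\zeta=\|(e,Wv)\|$. Flatness provides $v^*$ with
\[
\|e-\dot F_0v^*\|\le\eta\zeta,\qquad|v_i-v_i^*|/s\le|W(v-v^*)|\le\eta\zeta .
\]
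Then $|Wv|\le3\|\dot F_0v^*\|+\eta\zeta\le3\|e\|+4\eta\zeta$, and so $\zeta\le5\|e\|$. In the first case we obtain
\[
|\hat\theta_i-\tilde\theta_i|/s\le|v_i-v_i^*|/s+\|\dot F_0v^*-\Pi u\|\le2\eta\zeta+\|\varrho\|\le Cn^\kappa\eta .
\]
In the second case we find that $\dot F_1$ is injective and that
\[
|v_i|/s\le\|\dot F_0v^*\|+\eta\zeta\le(1+10\eta)\|\dot F_1v\| .
\]
Therefore $s_i(\hat\theta)\le(1+10\eta)s$.

For the reverse bound, choose $v$ with $\|\dot F_0v\|=1$ and $v_i=s$. Then $\|(\dot F_0v,Wv)\|\le4$. Flatness provides $v^*$ with $\|\dot F_1v^*\|\le1+4\eta$ and $v_i^*\ge(1-4\eta)s$. Hence $s_i(\hat\theta)/s=1+O(\eta)$. Since $|\tilde\theta_i-\theta_{0i}|/s\le\|\Pi u\|\le2n^\kappa$, (\ref{r3}) follows. \hfill$\Box$

\subsection{Proofs of Theorems \ref{t31}--\ref{t33}}\label{s42}

The next two lemmas hold under Assumption \ref{a3}. The first belongs to the family of local time theorems of Jeganathan (2004), Wang and Phillips (2009) and Wang, Phillips and Kasparis (2021). We prove it in the form needed here.

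\begin{lem}\label{occ}
Let $G_n(x,w)$ be measurable and vanish for $|x|>Rd_n$, with $R$ fixed. Suppose that
\[
|G_n(x,w)|\le\bar G_n(x)(1+|w|)^b,\qquad\sup\bar G_n\to0,\qquad\int\bar G_n=O(d_n/n).
\]
Suppose also that the signed measures $m_n(dx)=n\,\E G_n(d_nx,w_0)\,dx$ converge weakly to $m$. Then $\max_{t\le n}|G_n(z_t)|\to_P0$ and, for $0\le\tau\le1$,
\[
\sum_{t\le n\tau}G_n(z_t)\to_D\int L(\tau,x)\,m(dx).
\]
The convergence is joint with (\ref{fclt}), and joint over finitely many $\tau$ and sequences $G_n$.
\end{lem}

\begin{lem}\label{score}
Let $g$ be moderate and $g_{nt}=D_n^{-1}g(z_t)$. Along a subsequence satisfying (\ref{sub}),
\[
(M_n,Z_n):=\Big(\sum_{t\le n}g_{nt}g_{nt}',\ \sum_{t\le n}g_{nt}\ep_t\Big)\to_D(M,Z),
\]
and $M$ is almost surely positive definite.
\end{lem}

\noindent\emph{Proof of Theorem \ref{t31}.}
Assumption \ref{a1} holds because $\max_{t\le n}|z_t|=O_P(n)$.

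For each unit vector $v$, $|v'\dot f(\cdot,\theta_0)|$ is bounded away from zero on some bounded set of positive measure. The same is true of $|f(\cdot,\theta)-f(\cdot,\theta_0)|$ for each $\theta\ne\theta_0$. The $\theta$-derivatives of $f$ are bounded on bounded sets. Apply Taylor's formula and compactness of the unit sphere near $\theta_0$, and compactness of $\Theta$ away from $\theta_0$. This gives $c>0$ and finitely many bounded sets $B_j$ of positive measure such that, for every $\theta\in\Theta$,
\[
|f(z,\theta)-f(z,\theta_0)|\ge c\,|\theta-\theta_0|\qquad\text{throughout one of the sets }B_j .
\]
Lemma \ref{occ} with $G_n=(d_n/n)1_{B_j}$ shows that $(d_n/n)\#\{t\le n:z_t\in B_j\}\to_Dc_jL(1,0)$. Here $c_j>0$, because $w_0$ has a positive density. As $n/d_n$ is regularly varying with index $1-H$, (\ref{ident}) follows. The remaining claims follow from (\ref{cons}) and Theorem \ref{main}. \hfill$\Box$

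\medskip\noindent\emph{Proof of Theorem \ref{t32}.}
We have
\[
\tilde\theta_n-\theta_0=D_n^{-1}M_n^{-1}Z_n,\qquad J_n(\theta_0)=D_nM_nD_n,\qquad
u'\Pi_n^Su=\max_{s\in D_n\R^S}(2s'Z_n-s'M_ns).
\]
The stated limits follow from Theorem \ref{t31} and Lemma \ref{score}.

If $\rho=0$, then $Z=M^{1/2}\mathcal N$ with $\mathcal N$ independent of $M$, so the $t$-ratios have standard normal limits. Pass to a further subsequence on which the nonrandom subspaces $D_n\R^S$ converge to some $\mathcal T$. Then $u'(\Pi_n-\Pi_n^S)u$ converges in law to the squared distance from $\mathcal N$ to $M^{1/2}\mathcal T$, which is $\chi^2_{q-|S|}$. These laws do not depend on the subsequence. \hfill$\Box$

\medskip\noindent\emph{Proof of Theorem \ref{t33}.}
The Pfaffian closure is o-minimal, and it contains the antiderivatives of its continuous functions of one variable (Speissegger, 1999). By o-minimality, a definable function of one variable is eventually $C^1$ and monotone, so it has a limit in $[-\infty,\infty]$.

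(i) Changes on null sets are immaterial, since each $z_t$, $t\ge1$, has a density. We may therefore write $g(x,w)=B(x)c(w)$ with $\E\,c(w_0)c(w_0)'=I$. Then $V(R)=\int_{-R}^RBB'$ is positive definite and definable for large $R$, and it has polynomial growth. The nonnegative function
\[
R\,\frac{d}{dR}\log\det V(R)=R\operatorname{tr}\Big[V(R)^{-1}\frac{dV}{dR}\Big]
\]
has a limit, and polynomial growth forces this limit to be finite. Consequently, for large $R$,
\[
B(R)B(R)'+B(-R)B(-R)'=\frac{dV}{dR}\le\frac CR\,V(R).
\]
Integration gives $V(2R)\le CV(R)$. As $B$ is locally bounded, (\ref{mod}) holds with $\bar g_v=C|B'v|^2$. For each bounded interval $I$, the quantities $\mu_R(I)$ and $\int_Ih_R$ are bounded and definable for large $R$. So is the direction of $V(R)^{-1/2}e_i$. They all converge, which proves (\ref{sub}).

(ii) By (\ref{cons}), we may minimize over $\theta=\theta_0+v$ with $|v|\le n^{-\delta/2}$. For a large fixed $K$, with high probability the Taylor polynomial of $F_n$ of degree $K$ has error at most $n^{-2}$ on this ball. Replacing $F_n$ by it changes $\min Q_n^{1/2}$ by at most $n^{-2}$, and hence $\min Q_n$ by $o_P(1)$. The $t$th entry of the polynomial is $f(z_t,\theta_0)+P(v)'g(z_t)$, where $P$ is a fixed polynomial map with $P(0)=0$. Thus
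\[
Q_n(\theta_0)-Q_n(\hat\theta_n)=\max_{s\in\mathcal S_n}(2s'Z_n-s'M_ns)+o_P(1),\qquad
\mathcal S_n=\{D_nP(v):|v|\le n^{-\delta/2}\}.
\]
For each $s$, $\operatorname{dist}(s,\mathcal S_n)$ is at most $|s|$ and is definable in the real variable $n$ for large $n$, so it converges. Hence $\mathcal S_n$ converges in the sense of Kuratowski to a closed set $\mathcal S$. When $(M_n,Z_n)$ converges to a limit with $M>0$, the maximizers stay bounded because $0\in\mathcal S_n$, and so the maxima converge. Part (i), Lemma \ref{score} and the extended continuous mapping theorem finish the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{flat}}\label{s43}

We use two facts about a bounded semialgebraic set $\mathcal A\subset\R^k\times\R^m$ and its fibres $\mathcal A_\tau\subset\R^m$, $\tau\in\R^k$.

\begin{itemize}
\item[(G1)] $\mathcal A$ is a finite union of semialgebraic sets $\mathcal A^i$ with the following property. Any two points $x,y$ of a fibre $\mathcal A^i_\tau$ are joined within that fibre by a rectifiable arc of length at most $C_0|x-y|$, where $C_0\ge1$ does not depend on $\tau$. (Kurdyka, 1992; the version with parameters is in Kurdyka and Parusi\'nski, 2006.)
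\item[(G2)] If all fibres have dimension at most $j$, then for $r\le1$ each fibre is covered by $Cr^{-j}$ balls of radius $r$, where $C$ does not depend on $\tau$ or $r$. (Yomdin and Comte, 2004, Chapter 5.)
\end{itemize}

\noindent\emph{Step 1: linear images of a fixed surface.}
Let $p(\theta)=(\theta^\alpha)_{1\le|\alpha|\le K}\in\R^m$. We claim that there are $C,c\ge1$, depending only on $q$ and $K$, such that the following holds for every invertible $m\times m$ matrix $B$, all $0<\eta<1$ and all $0<r\le\ell$:
\begin{equation}\label{claim}
\begin{gathered}
\text{the points of $[0,\ell]^q$ at which $Bp$ is not $(\eta,r)$-flat}\\
\text{are covered by $C\eta^{-c}(\ell/r)^{q-1}$ balls of radius $r$.}
\end{gathered}
\end{equation}
A dilation of $\theta$ multiplies $p$ by a diagonal matrix, and flatness is unaffected by scalar multiples of $B$. So we may take $\ell=1$ and $\|B\|=1$.

The map $Bp$ is an embedding. Let $\Pi_B(\theta)$ be the orthogonal projection on its tangent space at $\theta$. For $m\times m$ matrices $T$ with $\|T\|\le1$ and for $0<\eta_1<1$, the sets
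\[
\mathcal A_\tau=\{Bp(\theta):\ \theta\in[-2,3]^q,\ \|\Pi_B(\theta)-T\|\le\eta_1\},\qquad\tau=(B,T,\eta_1),
\]
are the fibres of one bounded semialgebraic set. Apply (G1), and let $\mathcal Q^i_\tau\subset\R^q$ be the preimage of $\mathcal A^i_\tau$ under $Bp$. By the Tarski--Seidenberg theorem, the boundaries $\partial\mathcal Q^i_\tau$ form a semialgebraic family. They have dimension at most $q-1$, so by (G2) each is covered by $Cr^{1-q}$ balls of radius $r$.

Take $\eta_1=\eta/(2C_0)$, and let $T$ run through an $\eta_1$-net of the unit ball with at most $C\eta^{-m^2}$ elements. The corresponding sets $\mathcal Q^i_\tau$ cover $[0,1]^q$. If $\theta_0\in[0,1]^q$ is at distance at least $r$ from all their boundaries, then the open ball of radius $r$ about $\theta_0$ lies in a single $\mathcal Q^i_\tau$. For $\theta,\theta^*\in\mathcal Q^i_\tau$,
\[
\|(I-\Pi_B(\theta^*))\Pi_B(\theta)\|\le2\eta_1 .
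\]
This gives flatness for tangent vectors. For a chord $e$, integrate the same bound along the arc supplied by (G1). This gives $\|(I-\Pi_B(\theta^*))e\|\le2\eta_1C_0\|e\|=\eta\|e\|$. Thus (\ref{claim}) holds with $c=m^2$.

\medskip\noindent\emph{Step 2: transfer to $F_n^W$.}
Fix rationals $0<\ep<\delta<1$ and an integer $K\ge(A+3)/\ep$. Let $N$ run through large powers of $2$, and put
\[
\ell=N^{-\ep},\qquad r=N^{-\delta},\qquad\eta=N^{-\ep/c},\qquad\gamma_0=\ep/(2c).
\]
Let $\Omega_N$ be the event that all derivatives of order at most $K+1$ of all $f_t$, $t<2N$, are bounded on $\mathcal O$ by $N^{A+1}$. Then $P(\Omega_N)\to1$. We work on $\Omega_N$, with $N\le n<2N$.

Cover $\Theta$ by $C\ell^{-q}$ cubes $a+[0,\ell]^q$ that meet it. Fix one cube and $W\in\mathcal W_{2N}$. For $y=(y_\alpha)\in\R^m$, let $y^{(1)}\in\R^q$ collect the coordinates with $|\alpha|=1$, and define
\[
\Gamma_ny=\Big(\sum_\alpha y_\alpha\,\partial^\alpha F_n(a)/\alpha!,\ Wy^{(1)}\Big),\qquad
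\Sigma_n=\Gamma_n'\Gamma_n+I,\qquad\|y\|_n^2=y'\Sigma_ny .
\]
For $\theta$ within distance $\ell$ of the cube, Taylor's formula gives
\begin{equation}\label{taylor}
\|\dot F_n^W(\theta)-\Gamma_n\dot p(\theta-a)\|\le CN^{A+3/2}\ell^K\le N^{-1}.
\end{equation}
The matrices $\Sigma_n$ increase with $n$, and $1\le\det\Sigma_n\le N^C$. Group the integers $n$ by the value of $[\log_2\det\Sigma_n]$. There are $O(\log N)$ groups. If $n_0$ is the first member of the group of $n$, the eigenvalues of $\Sigma_{n_0}^{-1}\Sigma_n$ are at least $1$ and have product at most $2$. Hence $\Sigma_{n_0}\le\Sigma_n\le2\Sigma_{n_0}$.

Suppose that $\Sigma_{n_0}^{1/2}p(\cdot-a)$ is $(\eta,r)$-flat at a point $\theta_0$ of the cube. Let $e$ be a chord or tangent vector of $F_n^W$ as in the definition of flatness. Let $y$ be the corresponding vector for $p(\cdot-a)$, and put $v=y^{(1)}$. By (\ref{taylor}) and $W\ge I$,
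\[
\|e-\Gamma_ny\|\le|v|/N,\qquad|y|\le C|v|,\qquad|v|\le\|e\| .
\]
So $\|y\|_n\le C\|e\|$. Given $\theta^*$ in the ball, there is $v^*$ with $\|y-\dot p(\theta^*-a)v^*\|_n\le2\eta\|y\|_n$. In particular $|v^*|\le3\|y\|_n$. Using (\ref{taylor}) again,
\[
\|e-\dot F_n^W(\theta^*)v^*\|\le(|v|+|v^*|)/N+2\eta\|y\|_n\le C\eta\|e\|\le n^{-\gamma_0}\|e\| .
\]

Let $\mathcal B_N$ be the random set of $\theta_0\in\Theta$ at which some $F_n^W$, with $N\le n<2N$ and $W\in\mathcal W_n$, is not $(n^{-\gamma_0},n^{-\delta})$-flat. Apply (\ref{claim}) with $B=\Sigma_{n_0}^{1/2}$ for every cube, every $W$ and every group. On $\Omega_N$, the set $\mathcal B_N$ is then covered by at most
\begin{equation}\label{count}
C\ell^{-q}(\log N)^{q+1}\eta^{-c}(\ell/r)^{q-1}\le Cr^{-(q-1+3\ep/\delta)}
\end{equation}
balls of radius $r$.

\medskip\noindent\emph{Step 3: the exceptional set.}
By continuity, a failure of flatness is witnessed by rational $\theta,\theta^*,v$. So the event $\{\theta_0\in\mathcal B_N\}$ is jointly measurable in $\theta_0$ and the sample point. Put
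\[
\pi_N(\theta_0)=P(\Omega_N,\ \theta_0\in\mathcal B_N),\qquad
\mathcal E_{\delta,\ep}=\Big\{\theta_0\in\Theta:\sum_N\pi_N(\theta_0)=\infty\Big\}.
\]
Suppose that this Borel set has dimension greater than some $s>q-1+3\ep/\delta$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a probability measure $\lambda$ giving mass at most $Cr^s$ to every ball of radius $r$. Fubini's theorem and (\ref{count}) then yield
\[
\int\sum_N\pi_N\,d\lambda\le C\sum_NN^{-\delta(s-q+1-3\ep/\delta)}<\infty,
\]
since $N$ runs through powers of $2$. This is a contradiction. So $\mathcal E_{\delta,\ep}$ has dimension at most $q-1+3\ep/\delta$, and $\mathcal E=\bigcup_\delta\bigcap_{\ep<\delta}\mathcal E_{\delta,\ep}$ has dimension at most $q-1$.

If $\theta_0\notin\mathcal E$ and $\delta\in(0,1)$ is rational, then $\pi_N(\theta_0)\to0$ for some $\ep$. This is the required conclusion. Other values of $\delta$ follow because flatness is inherited by smaller balls. \hfill$\Box$

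\subsection{Proof of Lemma \ref{noise}}

Let $\ep=\kappa/(q+2)$, and choose an $n^{-\ep}$-net of $\Theta$ with $O(n^{q\ep})$ points $a$. Fix $K$ so large that, with high probability, the Taylor polynomials of degree $K$ about these points approximate $F_n$ and $\dot F_n$ on $\Theta$ to within $n^{-3}$. Let $Y$ be the matrix with columns $\partial^\alpha F_n(a)$, $|\alpha|\le K$. It has $m=O(n^{q\ep})$ columns.

Write $\zeta=|\lambda|+|v|+|v^*|$. Then $e=Yc+e^*$ with $|c|\le C\zeta$ and $\|e^*\|\le Cn^{-3}\zeta$. Also $\|u\|\le n$ with high probability. By the Cauchy--Schwarz inequality,
\[
|u'e|\le R_n^{1/2}\big(\|Yc\|+|c|/n\big)+Cn^{-2}\zeta,\qquad R_n=u'Y(Y'Y+n^{-2}I)^{-1}Y'u .
\]
It remains to show that $R_n=O_P(n^\ep m\log n)$.

Under Assumption \ref{a2}(b), this follows from $\E(R_n\mid f_1,f_2,\dots)\le m\sigma_n^2$. Under (a) we use the device of Lai and Wei (1982). Let $Y_t'$ be the rows of $Y$, and set
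\[
\Sigma_t=n^{-2}I+\sum_{s\le t}Y_sY_s',\qquad T_t=\sum_{s\le t}Y_su_s,\qquad R_{nt}=T_t'\Sigma_t^{-1}T_t .
\]
Since $\Sigma_t$ is predictable and increasing,
\[
\E(R_{nt}\mid\mathcal F_{t-1})\le R_{n,t-1}+\E(u_t^2\mid\mathcal F_{t-1})\,Y_t'\Sigma_t^{-1}Y_t .
\]
Moreover $Y_t'\Sigma_t^{-1}Y_t=1-\det\Sigma_{t-1}/\det\Sigma_t$. The last terms therefore sum to at most $\sigma_n^2\log(\det\Sigma_n/\det\Sigma_0)=O_P(n^\ep m\log n)$. Lenglart's inequality gives the same bound for $R_{nn}=R_n$. \hfill$\Box$

\subsection{Proof of Lemma \ref{occ}}

Put $\bar\phi_j=\phi_0+\dots+\phi_j$ and $\Phi_j=(\phi_j,\dots,\phi_{j-d})'$, with $\phi_j=\bar\phi_j=0$ for $j<0$. For $k\le t$, write
\[
(x_t,w_t)=\sum_{0\le j<k}(\bar\phi_j,\Phi_j)\,\nu_{t-j}+(\hat x_t,\hat w_t)=:(x_t^k,w_t^k)+(\hat x_t,\hat w_t).
\]
Let $\E_s$ denote expectation given $\nu_i$, $i\le s$. The vectors $\Phi_0,\dots,\Phi_d$ form a basis, so $w_0$ has a positive, bounded, uniformly continuous density $p_w$.

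\medskip\noindent\emph{Step 1: densities.}
Let $\psi$ be the characteristic function of $\nu_0$. It is integrable, satisfies $|\psi(y)|\le e^{-cy^2}$ for $|y|\le1$, and has modulus bounded away from $1$ elsewhere. Let $\mathcal J$ be a set of at least $k/8$ indices, and let $\alpha_j\ge ck^{-1/2}$. H\"older's inequality gives
\begin{equation}\label{holder}
\int_{|s|\ge T}\prod_{j\in\mathcal J}|\psi(\alpha_js+\beta_j)|\,ds\le\max_{j\in\mathcal J}\int_{|s|\ge T}|\psi(\alpha_js+\beta_j)|^{k/8}\,ds .
\end{equation}
For large $k$, the right side is bounded uniformly in $T\ge0$ and in the $\beta_j$. If $\beta_j=O(k^{-1/2})$, it tends to zero as $k\to\infty$ and then $T\to\infty$.

For large $k$ and $k/4\le j<k$, we have $\bar\phi_j/d_k\ge ck^{-1/2}$. By Fourier inversion there is $k_0$ such that, for $k\ge k_0$,
\begin{equation}\label{dens}
\sum_{j\in\mathcal J}\bar\phi_j\nu_{t-j}\ \text{ has density at most }C/d_k\quad\text{if }\mathcal J\subset[k/2,k),\ |\mathcal J|\ge k/8 .
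\end{equation}

We next show that the density $p_k$ of $(x_t^k/d_k,w_t^k)$ satisfies
\begin{equation}\label{llt}
\sup_{x,w}|p_k(x,w)-\varphi(x)p_w(w)|\to0
\end{equation}
for a centred normal density $\varphi$. Convergence in law follows from the Lindeberg theorem, because $w_t^k$ is approximated in $L^2$ by finitely many innovations, whose share of $x_t^k/d_k$ vanishes. The characteristic function at $(s,\lambda)$ is
\[
\prod_{0\le j<k}\psi\big(s\bar\phi_{j-d-1}/d_k+\omega'\Phi_j\big),\qquad\omega=\lambda+(s/d_k)(1,\dots,1)' .
\]
The first $d+1$ factors form a fixed integrable function of $\omega$. Since $\sum|\Phi_j|^2<\infty$, for large $k$ at least $k/8$ indices $j\in[k/2,k)$ have $|\Phi_j|\le k^{-1/2}$. Apply (\ref{holder}) to these factors. Their integral over $s$ is bounded uniformly in $\omega$, and its tails are uniformly small for bounded $\omega$. So the characteristic functions converge in $L^1$, which proves (\ref{llt}).

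\medskip\noindent\emph{Step 2: two reductions.}
Convolve $m$ with a continuous, compactly supported approximate identity, and let $m_n^*$ be the resulting density. If the bandwidth tends to zero slowly enough, then $G_n^*(x,w)=n^{-1}m_n^*(x/d_n)$ satisfies the hypotheses of the lemma. It also satisfies the conclusion, including the joint convergence, by (\ref{fclt}), the occupation formula, continuity of $L$ and a diagonal argument. After subtracting $G_n^*$, we may assume $m=0$, and we must show that the sum is $o_P(1)$.

Let $G_n^\circ=G_n1(|w|\le K)$. Split $w_t$ into its contributions $w^{(0)}$ and $w^{(1)}$ from even and odd lags $j$. Then
\[
(1+|w_t|)^b1(|w_t|>K)\le\sum_{i=0,1}(1+2|w^{(i)}|)^b1(|w^{(i)}|>K/2).
\]
Apply (\ref{dens}) to the lags of the opposite parity. For $t\ge k_0$, this gives
\[
\E|(G_n-G_n^\circ)(z_t)|\le\varepsilon_K\,d_n/(nd_t),
\]
where $\varepsilon_K$ denotes constants tending to zero as $K\to\infty$. We have $\sum_{t\le n}d_t^{-1}\le Cn/d_n$, and the first $k_0$ terms are $o_P(1)$. Apart from those terms, truncation therefore costs at most $C\varepsilon_K$ in $L^1$. Since $\sup|G_n^\circ|\to0$, this also proves that $\max_t|G_n(z_t)|\to_P0$.

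\medskip\noindent\emph{Step 3: conditioning.}
Fix $K$ and $0<\eta<1/2$, and let $k=[\eta n]$. By (\ref{dens}),
\begin{equation}\label{cond}
\E_s|G_n^\circ(z_t)|\le C_K\,d_n/(nd_{t-s}),\qquad s\ge0,\ t-s\ge k_0 .
\end{equation}
So the terms with $t\le2k$ contribute at most $C_K\eta^{1-H}+o(1)$ in $L^1$.

For $t>2k$, put $\zeta_t=G_n^\circ(z_t)-\E_{t-k}G_n^\circ(z_t)$. Then $\E\zeta_s\zeta_t=0$ when $t-s\ge k$. Use (\ref{cond}) when $k_0\le t-s<k$, and $\sup|G_n^\circ|\to0$ when $t-s<k_0$. We obtain
\[
\E\Big(\sum_{2k<t\le n\tau}\zeta_t\Big)^2\le C_K\sum_{s\le n}\frac{d_n}{nd_s}\Big(o(1)+\frac{d_nk}{nd_k}\Big)\le C_K\eta^{1-H}+o(1).
\]

Finally,
\[
\E_{t-k}G_n^\circ(z_t)=\frac1{d_k}\iint G_n^\circ(x,w)\,p_k\Big(\frac{x-\hat x_t}{d_k},\,w-\hat w_t\Big)\,dx\,dw .
\]
We have $\iint|G_n^\circ|\le C_Kd_n/n$ and $\E|\hat w_t|^2\to0$. By (\ref{llt}), replacing the density by $\varphi((x-\hat x_t)/d_k)p_w(w)$ costs $o(1/n)$ in $L^1$, uniformly in $t$. For $t>2k$, (\ref{dens}) shows that $\hat x_t$ has density at most $C/d_t$. Replacing $G_n^\circ$ by $G_n$ then costs at most $C\varepsilon_Kd_n/(nd_t)$ in $L^1$, with $C$ independent of $\eta$. What remains is
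\[
\frac{d_n}{nd_k}\int\varphi\Big(\frac{d_nx-\hat x_t}{d_k}\Big)\,m_n(dx).
\]
The integrands are uniformly bounded and equicontinuous. The measures $m_n$ have bounded variation and a common compact support, and they tend weakly to zero. Hence this expression is $o(1/n)$, uniformly in $\hat x_t$. Letting $n\to\infty$, then $\eta\to0$, and then $K\to\infty$ completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{score}}\label{s46}

Let $Z_n(\tau)=\sum_{t\le n\tau}g_{nt}\ep_t$. Multiply the entries of $D_n^{-1}gg'D_n^{-1}$ and of $n^{-1/2}D_n^{-1}g$ by a continuous, compactly supported cutoff in $x/d_n$. By (\ref{mod}) and the inequality $n^{-1/2}|a|\le n^{-1}+|a|^2$, the resulting functions satisfy the hypotheses of Lemma \ref{occ}. The cutoff can be removed because $\max_{t\le n}|x_t|=O_P(d_n)$. Therefore $\max_t|g_{nt}|\to_P0$, and the predictable brackets satisfy, jointly with (\ref{fclt}),
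\[
\langle Z_n\rangle_\tau\Rightarrow M_\tau:=\int L(\tau,x)\,\mu(dx),\qquad
\langle Z_n,U_n\rangle_\tau=\frac\rho{\sqrt n}\sum_{t\le n\tau}g_{nt}\Rightarrow\rho\int_0^\tau h(X_s)\,ds .
\]
This convergence is functional, by monotonicity, polarization and continuity of the limits.

Since the $\ep_t$ are iid, the conditional Lindeberg condition holds. We can thus truncate the jumps at a level tending to zero without affecting the limits of the paths or brackets. It follows that $(Z_n,U_n)$ is tight. It also follows that each limit $(Z,U)$ is a continuous local martingale with the brackets above, in the filtration generated by the pair and by $\{U_s\}_{s\le0}$ (Jacod and Shiryaev, 2003, VI.4.13 and IX.1.17).

We identify this limit by an argument of the type used in Jacod (1997); compare Wang (2014). The local martingale
\[
Z^\perp_\tau=Z_\tau-\rho\int_0^\tau h(X_s)\,dU_s
\]
is orthogonal to $U$. Its bracket $\Xi_\tau=M_\tau-\rho^2\int_0^\tau(hh')(X_s)ds$ is adapted to $U$. Let $T_j$ be the first time that $\operatorname{tr}\Xi$ reaches $j$. For fixed $a$, the process $\exp(ia'Z^\perp_\tau+a'\Xi_\tau a/2)$ stopped at $T_j$ is a bounded martingale orthogonal to $U$. Every bounded functional of $\{U_s\}_{s\le1}$ is the sum of a function of $\{U_s\}_{s\le0}$ and a stochastic integral with respect to $U$. So the stopped exponential has conditional mean one given $U$. Letting $j\to\infty$ shows that, given $U$, $Z_1^\perp$ is $N(0,\Xi_1)$. This is (\ref{MZ}).

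Finally, $V(2R)\le CV(R)$ implies that $\mu([-\eta,\eta])\ge c_\eta I$ with $c_\eta>0$, for every $\eta>0$. Almost surely, $L(1,\cdot)$ is bounded away from zero on some such interval. Hence $M$ is positive definite. \hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84.

Bates, D. M. and D. G. Watts (1980). Relative curvature measures of nonlinearity. \emph{J. Roy. Statist. Soc. B} 42.

Chan, N. and Q. Wang (2015). Nonlinear regressions with nonstationary time series. \emph{J. Econometrics} 185.

Chang, Y., J. Y. Park and P. C. B. Phillips (2001). Nonlinear econometric models with cointegrated and deterministically trending regressors. \emph{Econometrics J.} 4.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25.

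Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37.

Hu, Z., P. C. B. Phillips and Q. Wang (2021). Nonlinear cointegrating power function regression with endogeneity. \emph{Econometric Theory} 37.

Jacob, C. (2010). Conditional least squares estimation in nonstationary nonlinear stochastic regression models. \emph{Ann. Statist.} 38.

Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. \emph{S\'eminaire de Probabilit\'es} XXXI.

Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. \emph{Ann. Probab.} 32.

Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524.

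Kurdyka, K. and A. Parusi\'nski (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43.

Lai, T. L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models. \emph{Ann. Statist.} 22.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10.

Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \emph{Ann. Math. Statist.} 41.

Li, D., D. Tj{\o}stheim and J. Gao (2016). Estimation in nonlinear regression with Harris recurrent Markov chains. \emph{Ann. Statist.} 44.

Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

Moon, H. R. and F. Schorfheide (2002). Minimum distance estimation of nonstationary time series models. \emph{Econometric Theory} 18.

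Park, J. Y. and P. C. B. Phillips (2001). Nonlinear regressions with integrated time series. \emph{Econometrica} 69.

Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Ann. Statist.} 36.

Saikkonen, P. (1995). Problems with the asymptotic theory of maximum likelihood estimation in integrated and cointegrated systems. \emph{Econometric Theory} 11.

Saikkonen, P. and I. Choi (2004). Cointegrating smooth transition regressions. \emph{Econometric Theory} 20.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508.

Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegrating regression. \emph{Econometric Theory} 30.

Wang, Q. (2015). \emph{Limit Theorems for Nonlinear Cointegrating Regression}. World Scientific.

Wang, Q. (2021). Least squares estimation for nonlinear regression models with heteroscedasticity. \emph{Econometric Theory} 37.

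Wang, Q. (2026). Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.

Wang, Q. and P. C. B. Phillips (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. \emph{Econometric Theory} 25.

Wang, Q., P. C. B. Phillips and I. Kasparis (2021). Latent variable nonparametric cointegrating regression. \emph{Econometric Theory} 37.

Wooldridge, J. M. (1994). Estimation and inference for dependent processes. \emph{Handbook of Econometrics} 4.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. \emph{Ann. Statist.} 9.

Yomdin, Y. and G. Comte (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834.

\endgroup

\end{document}
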